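# A Short Proof of the Query Complexity Bound for $k$-NN based Mode Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhal, Pirojiwala and Karamchandani gave an adaptive algorithm that uses noisy distance queries to find the point of a dataset with the smallest $k$-th nearest neighbor distance. Their main theorem is an instance-dependent bound on its number of queries. We show that the theorem is false as printed, since the algorithm can run forever on four points. It becomes true once the confidence radii in the stopping test are multiplied by any constant $\theta\in[3/4,1)$, with the sampling rule, the hypotheses and the form of the bound all unchanged. Our proof rests on one short lemma about a single round. It replaces both the original case analysis and the bandit theorem that the original proof quotes.

## I. Introduction

The $k$-nearest neighbor ($k$-NN) mode estimator [2] selects, from $n$ points, the one whose $k$-th nearest neighbor is closest. Singhal, Pirojiwala and Karamchandani [1] asked how many noisy distance queries are needed to compute it. Their algorithm, AdaptiveModeEstimation, repeatedly picks the most promising point and refines its $k$-NN distance through a subroutine, Find$k$-NN. Their main result [1, Theorem 1] bounds the number of queries by a sum of inverse squared gaps.

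This note makes three contributions.

*(a)* We show that the printed statement needs a correction. There are four-point datasets with smallest gap $\Gamma$ on which the algorithm makes more than $\Gamma^{-6}$ queries, while the claimed bound is $\widetilde O(\Gamma^{-2})$. For infinitely many $\Gamma$ it never stops (Proposition 1).

*(b)* We prove the full bound, in both sampling models, after changing one constant in the stopping test (Theorem 1). The corrected algorithm makes exactly the queries of the original and can only stop sooner. For the uncorrected algorithm, the same proof gives the bound for all queries except those to one pair.

*(c)* We simplify the argument. The proof in [1] introduces two thresholds and a three-branch "bad event". It then needs a four-case lemma and its mirror image, a second lemma to exclude bad events, and a quoted analysis of the UCB algorithm. We follow one number instead, the largest confidence radius among the pairs sampled in a round (Lemma 2). It controls the subroutine and the outer loop together.

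### A. Related work

The analysis of Find$k$-NN in [1] adapts that of LeJeune, Baraniuk and Heckel [3], which descends from LUCB [4]. For the outer loop, [1] appeals to [5] because the sampling rules are similar. This is the step that fails, as the stopping rule also matters.

Our correction is an idea of Degenne, Nedelec, Calauzènes and Perchet [6] for ordinary bandits. They sample with wider intervals than they use for stopping, and deduce that the best arm is pulled at most a constant multiple as often as its rivals. They also remark that equal widths give no guarantee on the stopping time. Our count of the third type of round in Section IV follows their argument.

Attention to the widest of the competing intervals appears in Gabillon, Ghavamzadeh and Lazaric [7]. Jiang, Li and Qiao [8] charge each round to that interval, as we do, and justify the charge by cases on the true ranks. Lemma 2 needs no such cases. Its first part resembles the interval-covering condition of Huang et al. [9]. Lau et al. [10] obtain a sharper gap dependence for choosing the group of arms with the best quantile. They use an elimination algorithm, so their result does not cover the algorithm studied here.

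## II. Problem Formulation

Let $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_n\}\subset[-\frac12,\frac12]^m$, with $n\ge3$ and $1\le k\le n-1$. For each $i$, label the other points $\mathbf x^i_1,\dots,\mathbf x^i_{n-1}$ so that the distances $d^i_j=\frac1m\|\mathbf x_i-\mathbf x^i_j\|_2^2$ are nondecreasing in $j$. The algorithm does not know this order. Its goal is to find
$$m_k=\arg\min_i d^i_k .$$

A query to the ordered pair $(i,j)$ is answered, independently of earlier answers, in one of two ways.

**Sampling Model 1:** The answer is the squared difference of $\mathbf x_i$ and $\mathbf x^i_j$ in a uniformly random coordinate.

**Sampling Model 2:** The answer is $d^i_j$ plus centered sub-Gaussian noise with scale parameter at most $1/4$.

We use only that each answer $Y$ satisfies
$$\mathbb E\, e^{\lambda(Y-d^i_j)}\le e^{\lambda^2/8}\qquad(\lambda\in\mathbb R).\tag{1}$$
In Model 1 this is Hoeffding's lemma for a variable in $[0,1]$. In Model 2 it holds whether the scale parameter denotes the variance proxy or its square root.

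The gaps are those of [1], where $\Gamma_i$ is written $\Delta^i_{m_k}$:
$$\Delta^i_j=|d^i_j-d^i_k|\ \ (j\ne k),\qquad \Delta^i_k=\min_{j\ne k}\Delta^i_j,\qquad \Gamma_i=d^i_k-d^{m_k}_k\ \ (i\neq m_k).$$
We assume that they are positive, since otherwise the bound is infinite.

### A. Preliminaries

Fix $\delta\in(0,0.05)$ and put $\delta'=\delta/(n(n-1))$. The confidence radius of [1] is
$$\beta(u)=\sqrt{2\alpha(u)/u},\qquad \alpha(u)=\log\tfrac1{\delta'}+3\log\log\tfrac1{\delta'}+\tfrac32\log(1+\log u).$$
Each pair has a counter $T^i[j]$ of its queries, an empirical mean $\widehat d^i[j]$, and a radius $\beta^i_j=\beta(T^i[j])$. Let $z(\Delta)$ be the number of integers $t\ge1$ with $6\beta(t)\ge\Delta$. The following routine facts are proved in Appendix A.

**Lemma 1.**

*(a) With probability at least $1-\delta$, we have $|\widehat d^i[j]-d^i_j|\le\frac34\beta^i_j$ for all pairs and all positive values of their counters. Call this event $\mathcal E$.*

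*(b) The function $u\beta(u)^3$ is decreasing on $[1,\infty)$, and hence so is $\beta$.*

*(c) For $0<\Delta\le1$, we have $1\le z(\Delta)=O\big(\Delta^{-2}[\log(n/\delta)+\log\log(e/\Delta)]\big)$.*

## III. Algorithm

Write $L^i[j]=\widehat d^i[j]-\beta^i_j$ and $U^i[j]=\widehat d^i[j]+\beta^i_j$. For $\theta\in[\frac34,1]$, let $L^i_k(\theta)$ be the $k$-th smallest of the numbers $\widehat d^i[j]-\theta\beta^i_j$. Likewise, let $U^i_k(\theta)$ be the $k$-th smallest of the numbers $\widehat d^i[j]+\theta\beta^i_j$. We omit $\theta$ when it equals $1$.

The $k$-th smallest entry of a vector is monotone in every entry. Therefore, on $\mathcal E$,
$$L^i_k\le L^i_k(\theta)\le d^i_k\le U^i_k(\theta)\le U^i_k.\tag{2}$$

Ties are broken arbitrarily, and all bounds are updated after each query. (The pseudocode of [1] leaves this update implicit in one branch, where the loop could otherwise make no progress.)

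### A. AdaptiveModeEstimation

Each point $\mathbf x_i$ has a flag, initially unset, which records that its $k$-NN has been identified as the neighbor $b^i$. A *round at $\mathbf x_i$* is one call of Find$k$-NN$(i)$ if the flag is unset, and one query to $(i,b^i)$ if it is set.

> **Algorithm 1** (AdaptiveModeEstimation with parameter $\theta$)
>
> Call Find$k$-NN$(i)$ once for every $i$. Then repeat:
>
> 1. Let $l=\arg\min_i L^i_k$.
> 2. If $U^l_k(\theta)<L^i_k(\theta)$ for all $i\ne l$, return $\mathbf x_l$.
> 3. Otherwise, play a round at $\mathbf x_l$.

The algorithm of [1] is the case $\theta=1$. The parameter occurs only in step 2, so it has no effect on which pairs are chosen.

### B. Find$k$-NN

The subroutine is that of [1], without change.

> **Algorithm 2** (Find$k$-NN$(i)$)
>
> 1. Sample once each pair $(i,j)$ that has never been sampled.
> 2. Sort the neighbors by $\widehat d^i$. Let $A$ be the first $k-1$, let $b$ be the next, and let $B$ be the rest. Put $a_1=\arg\max_{j\in A}U^i[j]$ and $a_2=\arg\min_{j\in B}L^i[j]$.
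> 3. Sample $(i,b)$, and let $[L',U']$ be its updated interval $[L^i[b],U^i[b]]$.
> 4. If $U^i[a_1]\ge L'$, sample $(i,a_1)$. If $L^i[a_2]\le U'$, sample $(i,a_2)$.
> 5. If step 4 sampled nothing, set the flag and put $b^i=b$.

If $A$ or $B$ is empty, the corresponding test is skipped.

The initial calls make at most $n(n+2)$ queries and leave every counter at most $2$. Each later round samples at most three pairs, once each. A round that samples only one pair ends with the flag set. Hence all such rounds at $\mathbf x_i$ sample the same pair $(i,b^i)$.

## IV. Query Complexity of Algorithm 1

Define
$$Z=\sum_{i=1}^n\sum_{j=1}^{n-1}z(\Delta^i_j)+\sum_{i\ne m_k}z(\Gamma_i).$$
By Lemma 1(c),
$$Z=\sum_{i=1}^n\widetilde O\Big(\sum_{j=1}^{n-1}(\Delta^i_j)^{-2}\Big)+\widetilde O\Big(\sum_{i\ne m_k}\Gamma_i^{-2}\Big),$$
where $\widetilde O$ hides $\log(n/\delta)$ and double logarithms of the gaps. This is the bound $\mathcal N_{ME}(\mathcal X)$ of [1, Theorem 1].

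**Theorem 1.** *Let $\theta\in[\frac34,1]$. In either sampling model, the following hold with probability at least $1-\delta$.*

*(i) Algorithm 1 returns no point other than $\mathbf x_{m_k}$.*

*(ii) If $\theta<1$, it stops after $O(Z)$ queries. The implied constant depends only on $\theta$.*

*(iii) If $\theta=1$, it makes $O(Z)$ queries to pairs other than $(m_k,k)$.*

The proof uses one lemma, which is proved in Section V.

**Lemma 2.** *Assume $\mathcal E$ and consider a round at $\mathbf x_i$. Let $r$ be the largest radius, at the start of the round, of a pair that the round samples.*

*(a) At the start of the round, $U^i_k-L^i_k\le2r$.*

*(b) If the round samples more than one pair, then $\Delta^i_j\le6r$ for every sampled pair $(i,j)$.*

*Proof of Theorem 1.* Assume $\mathcal E$. By (2), passing the stopping test implies $d^l_k<d^i_k$ for all $i\ne l$. This proves (i).

Charge each round to a sampled pair of radius $r$. If that pair has counter $t$, then $r=\beta(t)$, and the round increases the counter. So no pair is charged twice with the same $t$. There are three types of round.

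*Type 1: several pairs are sampled.* By Lemma 2(b), the charged pair $(l,j)$ satisfies $6\beta(t)\ge\Delta^l_j$. It therefore receives at most $z(\Delta^l_j)$ such charges.

*Type 2: one pair is sampled and $l\ne m_k$.* By (2), Lemma 2(a) and the choice of $l$,
$$d^l_k\le L^l_k+2r\le L^{m_k}_k+2r\le d^{m_k}_k+2r.$$
Thus $2\beta(t)\ge\Gamma_l$, and the pair $(l,b^l)$ receives at most $z(\Gamma_l)$ such charges.

These two types together comprise at most $Z$ rounds, and so at most $3Z$ queries.

*Type 3: one pair is sampled and $l=m_k$.* Suppose $\theta<1$. All rounds at other points have Type 1 or 2. Their pairs therefore have counters at most $Z+2$, and radii at least $\rho=\beta(Z+2)$. The stopping test has just failed for some $i\ne l$, so
$$L^l_k+(1-\theta)\rho\ \le\ L^i_k+(1-\theta)\rho\ \le\ L^i_k(\theta)\ \le\ U^l_k(\theta)\ \le\ L^l_k+2\beta(t),$$
where the last step uses (2) and Lemma 2(a). Hence $\beta(t)\ge\frac{1-\theta}2\beta(Z+2)$. By Lemma 1(b), this forces $t\le 8(1-\theta)^{-3}(Z+2)$. All Type 3 rounds charge the same pair, so this also bounds their number.

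For $\theta<1$, the total number of queries is therefore at most
$$n(n+2)+3Z+\frac{8(Z+2)}{(1-\theta)^3}.$$
Since $Z\ge n(n-1)$, this proves (ii). For $\theta=1$, the first two terms still bound all queries outside Type 3. The Type 3 queries go to $(m_k,b^{m_k})$, and $b^{m_k}=k$ by Theorem 2 below. This proves (iii). ∎

The condition $\theta<1$ in (ii) cannot be dropped. The following is proved in Appendix B.

**Proposition 1.** *Let $\theta=1$, $n=4$ and $k=2$, and fix any $m$ and $\delta$. For every $0<\Gamma\le1/24$, there is a dataset with smallest gap $\Gamma$ on which Algorithm 1 always makes more than $\Gamma^{-6}$ queries. If $\Gamma=\beta(t)$ for an integer $t$, it never stops. This holds in Model 1, and in Model 2 with zero noise.*

## V. Bounds on Algorithm 2

*Proof of Lemma 2.* We drop the index $i$. Take $A,b,B,a_1,a_2,L',U'$ from the call made in this round. If the flag is already set, take them from the call that set it; only $b$ has been sampled since then. All other quantities refer to the start of the round.

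Put $c=\widehat d[b]$. The round samples $b$, so
$$c-r\le L[b]\le d_b\le U[b]\le c+r.$$
If the round samples $a_1$, then $U[a_1]\le\widehat d[a_1]+r\le c+r$. If it does not, then $U[a_1]<L'\le d_b\le c+r$. Since $a_1$ maximizes $U$ on $A$, the $k$ upper bounds indexed by $A\cup\{b\}$ are all at most $c+r$. Symmetrically, the $n-k$ lower bounds indexed by $B\cup\{b\}$ are all at least $c-r$. Hence
$$c-r\le L_k\le d_k\le U_k\le c+r,\tag{3}$$
which proves (a).

If $a_1$ is sampled, its interval and $[L',U']$ both have length at most $2r$. Therefore
$$c+r\ \ge\ d_{a_1}\ \ge\ U[a_1]-2r\ \ge\ L'-2r\ \ge\ d_b-4r\ \ge\ c-5r.$$
The symmetric bounds hold if $a_2$ is sampled. Together with (3), this gives $|d_j-d_k|\le6r$ for every sampled $j$. If several indices are sampled, one of them differs from $k$, so $\Delta_k=\min_{j\ne k}|d_j-d_k|\le6r$ as well. This proves (b). ∎

The bound on the subroutine, [1, Theorem 2], follows and needs no correction.

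**Theorem 2.** *On $\mathcal E$, repeated calls of Find$k$-NN$(i)$ set the flag within*
$$n+3+3\sum_j z(\Delta^i_j)=\widetilde O\Big(\sum_j(\Delta^i_j)^{-2}\Big)$$
*queries, and then $b^i=k$.*

*Proof.* The first call makes at most $n+2$ queries, and a later call that sets the flag makes one. Every other call samples several pairs, so the Type 1 count applies. When the flag is set,
$$d^i_j<L'\le d^i_b\le U'<d^i_{j'}\qquad\text{for all } j\in A,\ j'\in B.$$
As $|A|=k-1$, this gives $b=k$. ∎

## Appendix A. Proof of Lemma 1

*(a)* This is the standard peeling argument; see, for example, [11]. Fix a pair, and let $S_t$ be the sum of the errors in its first $t$ answers. By (1) and Doob's inequality, we have the maximal form of Hoeffding's inequality [12]:
$$\Pr\Big(\max_{t\le N}|S_t|\ge x\Big)\le2e^{-2x^2/N}.$$
A violation at some $t\in[2^s,2^{s+1})$ gives $S_t^2>\frac98t\alpha(t)\ge2^s\alpha(2^s)$. The probability of any violation for this pair is thus at most
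$$\sum_{s\ge0}2e^{-\alpha(2^s)}=\frac{2\delta'}{\log^3(1/\delta')}\sum_{s\ge0}(1+s\log2)^{-3/2}\le\delta'.$$
Here we used $\log(1/\delta')>2$, and that the last sum is at most $1+2/\log2<4$. A union bound over the $n(n-1)$ pairs finishes the proof.

*(b)* We have $\alpha(u)>6$ and $u\alpha'(u)\le\frac32<\alpha(u)/3$. Hence $u\beta(u)^3=(2\alpha(u))^{3/2}u^{-1/2}$ has negative derivative.

*(c)* Since $\beta(1)>1$, we have $z(\Delta)\ge1$. Suppose $6\beta(t)\ge\Delta$ and put $y=t\Delta^2$, so that $y\le72\alpha(t)$. If $y\ge1$, then $1+\log t\le(1+\log y)(1+\log\Delta^{-2})$, and therefore
$$y\le72\,\alpha(\Delta^{-2})+108\log(1+\log y).$$
The last term is at most $y/2+O(1)$. Thus $t=O(\Delta^{-2}\alpha(\Delta^{-2}))$, which is the stated bound. ∎

## Appendix B. Proof of Proposition 1

Choose $\varepsilon\in(0,\frac1{12})$ with $\frac23\varepsilon-\varepsilon^2=\Gamma$, and put $d^\star=(\frac13-\varepsilon)^2=\frac19-\Gamma$. Let $\mathbf x_i=(y_i-\frac12)(1,\dots,1)$, with $y_i$ as in the table.

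| $i$ | $y_i$ | $d^i_1$ | $d^i_2$ | $d^i_3$ |
|---|---|---|---|---|
| 1 | $0$ | $\varepsilon^2$ | $1/9$ | $1$ |
| 2 | $\varepsilon$ | $\varepsilon^2$ | $d^\star$ | $(1-\varepsilon)^2$ |
| 3 | $1/3$ | $d^\star$ | $1/9$ | $4/9$ |
| 4 | $1$ | $4/9$ | $(1-\varepsilon)^2$ | $1$ |

The mode is $\mathbf x_2$, and the smallest gap is $\Gamma$. Every answer equals the true distance, so $\mathcal E$ always holds. We show that the algorithm abandons $\mathbf x_1$ once its lower bound reaches $d^\star$. This leaves almost no room for the stopping test to succeed.

Let $t$ be the least positive integer with $\beta(t)\le\Gamma$, and put $\gamma=\Gamma-\beta(t)\ge0$. Since $\beta(u)^2\ge1/u$, we have $t>2$. Since $\alpha$ is increasing,
$$\gamma<\beta(t-1)-\beta(t)\le\beta(t)\Big(\sqrt{\tfrac t{t-1}}-1\Big)\le\frac{\beta(t)}t\le\beta(t)^3\le\Gamma^3.$$

Every call at $\mathbf x_1$ has $(a_1,b,a_2)=(1,2,3)$. Between rounds, either $T^1[3]=T^1[2]$, or some call has declined to sample $a_2$, after which $L^1[3]>d^1_2$. In both cases $L^1[3]\ge L^1[2]$. Also $L^1[1]<\varepsilon^2<d^\star$. As $L^1_k$ is the second smallest of these three lower bounds,
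$$L^1[2]\le L^1_k\le\max\{d^\star,L^1[2]\}.\tag{4}$$

The counter $T^1[2]$ equals $2$ after initialization and grows by one in each round at $\mathbf x_1$. If it reaches $t$, then (4) gives $L^1_k\ge\frac19-\beta(t)=d^\star+\gamma$. But $L^2_k<d^\star$ at all times, so $\mathbf x_1$ is never selected again. Hence $T^1[2]\le t$ throughout, and (4) gives $L^1_k\le d^\star+\gamma$ throughout.

By (2), the algorithm can return only $\mathbf x_2$, and this requires $U^2_k<L^1_k\le d^\star+\gamma$. Two of the three upper bounds at $\mathbf x_2$ must then lie below $d^\star+\gamma$. One of them has index $j\ge2$, so $d^2_j\ge d^\star$ and $\beta^2_j<\gamma$. If $\Gamma=\beta(t)$, then $\gamma=0$ and this is impossible. Otherwise it forces
$$T^2[j]\ge(\beta^2_j)^{-2}>\gamma^{-2}>\Gamma^{-6}.\qquad∎$$
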